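# Sampling Limits of Gradient-Domain FCTN Regularization: A Universal Floor and the Critical Exponent 2/5 at Orders Three and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin et al. recently proposed to complete a tensor by applying a concave penalty to the singular values of all balanced unfoldings of its gradient tensors. We study how far the choice of penalty can reduce the number of observations. Consider bounded tensors of fixed order $N\ge3$, side $n$ and bounded fully-connected tensor network (FCTN) rank. Suppose adjacent entries differ by $O(L/n)$ in root mean square, where $L=n^\lambda$ and $0<\lambda\le1$. For every admissible penalty and every sampling pattern, the noiseless model needs $\Omega(L^{2/N}n^{1-2/N})$ entries in the worst case. For the penalty $x^q$ and uniform sampling, the noiseless and the quantized model both need
$$\max\Big\{L^{6q/(2+q)},\ (Ln^{N/2-1})^{\max\{q,2/N\}}\Big\}$$
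entries, up to a factor $n^{o(1)}$. If all modes are differenced and the weights are fixed and positive, this bound is sharp for vanishing mean squared error of clipped global minimizers in three cases: $N=3$; $N=4$ with $q\le1/2$ or $q=1$; and $N\ge5$ with $q\le2/(N+8)$. In particular, at orders three and four with $L=n$, a sample of size $n^{1+o(1)}$ suffices if and only if $q\le2/5$.

## I. Introduction

Images, videos and medical scans are naturally stored as tensors, and often only a small part of their entries is observed. Regularization methods fill in the rest by favoring tensors of low rank. The number of entries they need depends strongly on the regularizer.

For convex regularizers, Mu et al. [3] showed that the sum of mode nuclear norms needs order $n^{N-1}$ Gaussian measurements, whereas order $n^{\lceil N/2\rceil}$ suffices for a balanced unfolding. Liu et al. [4] combined all balanced unfoldings within the FCTN framework [2] and proved exact recovery. Wang et al. [5] proved exact recovery for a t-SVD nuclear norm of the gradient tensors.

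For nonconvex regularizers, Yao et al. [7] analyzed penalties on mode unfoldings under restricted strong convexity. Fan et al. [8] and Ledent and Alves [9] gave generalization bounds for Schatten quasi-norms of CP tensors and of matrices, respectively. Cao et al. [6] obtained error bounds and a minimax lower bound for nonconvex gradient penalties under the t-SVD.

The FCTN-GNTCTV regularizer of Qin et al. [1] joins balanced unfoldings, gradients and concave penalties. The theory in [1] concerns randomized compression and the convergence of ADMM. To our knowledge, neither upper nor lower bounds on the sample size were known for this regularizer.

### A. Our Motivations

*1) Modeling perspective:* The framework of [1] admits every concave penalty, and its main comparisons use the linear one. One would like to know how much a more concave penalty can gain, where the gain stops, and how much smoothness helps.

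*2) Theoretical perspective:* A single balanced unfolding has about $n^{\lceil N/2\rceil}$ degrees of freedom even at rank one. Near-linear sampling can therefore come only from the interaction of several unfoldings. The gradient creates a second difficulty, because it makes smooth tensors of high rank cheap.

### B. Our Contributions

1) We prove a sampling floor for the noiseless model that no penalty, weight or sampling pattern can break (Theorem III.1).

2) For the penalty $x^q$, we construct smooth interpolants that defeat both models below $L^{6q/(2+q)}$ uniform samples. Two sparse constructions give the other term of the lower bound (Theorem III.2).

3) With all modes differenced and positive weights, we prove matching upper bounds for every $q$ at order three, and for ranges of $q$ at higher orders (Theorem IV.2).

4) At orders three and four, which are the orders of the visual data in [1], we find exactly which $q$ attain the floor (Corollary V.1).

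Several ingredients have earlier sources. Spikes defeat gradient penalties in [10], and bumps scaled to nearest-neighbor distances appear in [11]. Splitting a Schatten ball into a parametric head and a nuclear-norm tail is the method of [9]. Cadney et al. [12] bound unfolding ranks by flattening one spectrum and applying strong subadditivity. To flatten all mode spectra at once, we split the tensor, in the spirit of the partitions of [13].

## II. Notations and Preliminaries

*1) Notations:* The order $N\ge3$ is fixed, and $n\to\infty$ through powers of two. A tensor is a real function on $[n]^N$. We write $\|\mathcal X\|=n^{-N/2}\|\mathcal X\|_F$ for its root mean square and $\overline{\mathcal X}$ for its entrywise clipping to $[-1,1]$. The cyclic difference along mode $t$ is $\nabla_t$. The unfolding $\mathcal X_S$ has rows indexed by the modes in $S\subset[N]$. It is *balanced* if $|S|=h:=\lfloor N/2\rfloor$, and we identify it with its transpose.

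*2) FCTN framework:* A penalty $\Phi$ is *admissible* if it is concave and nondecreasing on $[0,\infty)$ with $\Phi(0)=0$. Given a nonempty $\Gamma\subset[N]$ and weights $\alpha_S\ge0$ of sum one, the regularizer of [1] is
$$F_\Phi(\mathcal Y)=\frac1{|\Gamma|}\sum_{t\in\Gamma}\ \sum_{S\text{ balanced}}\alpha_S\sum_j\Phi\big(\sigma_j((\nabla_t\mathcal Y)_S)\big).$$
We write $F_q$ when $\Phi(x)=x^q$ with fixed $0<q\le1$.

Fix $R\ge1$ and $0<\lambda\le1$, and put
$$L=n^\lambda,\qquad \beta=\lambda+N/2-1,\qquad \Lambda=n^\beta=Ln^{N/2-1}.$$

**Definition II.1 (Target class).** The class $\mathfrak C$ consists of the tensors $\mathcal X$ with all FCTN ranks at most $R$, $\|\mathcal X\|_\infty\le1$, and $\|\nabla_t\mathcal X\|\le2L/n$ for all $t$.

For $\lambda=1$ the smoothness condition is vacuous. We use only two facts about FCTN ranks [2]: they equal one for rank-one tensors, and the bound $R$ makes every unfolding rank at most $R^{N^2}$. Hence $F_q(\mathcal X)=O(\Lambda^q)$ on $\mathfrak C$.

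*3) Nonquantized and quantized models:* Unless stated otherwise, $x_1,\dots,x_m$ are independent uniform positions, $m=\lceil n^a\rceil$ with fixed $a>0$, and $\Omega=\{x_i\}$. The models FCTN-GNTC and FCTN-GNQTC of [1] are
$$\min_{\mathcal Y}F_\Phi(\mathcal Y)\quad\text{s.t. }\mathcal Y=\mathcal X\text{ on }\Omega,\tag{1}$$
$$\min_{\|\mathcal Y\|_\infty\le1}\ \frac1{2m}\sum_i(\mathcal Y(x_i)-y_i)^2+\tau F_\Phi(\mathcal Y),\qquad\tau>0.\tag{2}$$
Here $y_i$ is the uniformly dithered quantization of $\mathcal X(x_i)$ plus Gaussian noise, with fixed resolution and noise level. Given the positions, the errors $e_i=y_i-\mathcal X(x_i)$ are independent, uniformly sub-Gaussian and centered [1, Theorem II.1].

**Definition II.2 (Sampling exponent).** A model is *consistent* at exponent $a$ if the largest value of $\|\overline{\mathcal Y}-\mathcal X\|$ over its global minimizers tends to zero in probability, uniformly in $\mathcal X\in\mathfrak C$. In (2), any sequence $\tau=\tau_n$ may be chosen. The *sampling exponent* $a_c$ is the infimum of such $a$.

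## III. Lower Bounds for Gradient-Domain Tensor Recovery

All lower bounds use one rank-one member of $\mathfrak C$. For $L\ge7$, let
$$\mathcal X^*(j_1,\dots,j_N)=\prod_{t=1}^N\cos(2\pi\ell j_t/n),\qquad \ell=\lfloor L/7\rfloor .$$
Its root mean square is $2^{-N/2}$. Call $\mathcal Y$ *accurate* if $\|\overline{\mathcal Y}-\mathcal X^*\|\le\|\mathcal X^*\|/2$. In this section $\Gamma$ and the weights are arbitrary. The proofs for Sections III and IV are in the supplementary material below.

### A. General Concave Penalties

**Theorem III.1 (Universal floor).** Let $c_N=2^{-N/2}/7$, let $\Phi$ be admissible, and let $\Omega$ be any set with
$$|\Omega|<(c_N\Lambda/2)^{2/N}.$$
Then model (1) with $\mathcal X=\mathcal X^*$ has a feasible, inaccurate $\mathcal Z$ such that $F_\Phi(\mathcal Z)\le F_\Phi(\mathcal Y)$ for every accurate $\mathcal Y$. If $\Phi$ is strictly increasing, no minimizer is accurate.

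**Remark III.1.** The floor has order $L^{2/N}n^{1-2/N}$. It applies to the $\ell_q$, logarithmic, capped, SCAD and MCP penalties, even if their parameters and $\Omega$ are chosen with knowledge of $\mathcal X^*$.

### B. Power Penalties

Define
$$a_*=\max\Big\{\frac{6q\lambda}{2+q},\ q\beta,\ \frac{2\beta}N\Big\}.\tag{3}$$

**Theorem III.2 (Lower bound).** Let $\Phi(x)=x^q$, $\mathcal X=\mathcal X^*$ and $a<a_*$. With probability tending to one, no minimizer of (1) is accurate, and no minimizer of (2) is accurate for any $\tau>0$. Hence $a_c\ge a_*$ for both models.

**Remark III.2.** The three terms of (3) come from smooth bumps, single-entry spikes and rank-one boxes, respectively. The bumps vary in only three modes. Since every unfolding has a side with at most one of these modes, $s^3$ bumps fit into rank $s$. This is why the first term does not depend on $N$.

## IV. Matching Upper Bounds

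From now on, $\Gamma=[N]$, the weights are fixed and positive, and $\Phi(x)=x^q$. Put $p=2/q-2\ge0$ and
$$\mathfrak B=\{\mathcal Y:\ F_q(\mathcal Y)\le\Lambda^q\log^2n,\ \min_x|\mathcal Y(x)|\le1\}.$$

### A. Structure of the Sublevel Set

For a power of two $s\le n$, let $V_s$ be the space of vectors that are constant on each of the $s$ dyadic blocks of $[n]$. We equip it with the root-mean-square norm. A tensor has *level* $s$ if it lies in $V_s^{\otimes N}$.

In this section and its proofs, singular values refer to this normalization, so they are the usual ones divided by $n^{N/2}$. Let $\|\mathcal G\|_{(q)}$ be the largest Schatten-$q$ quasi-norm of a balanced unfolding. For fixed $\eta\in(0,1)$, we write $A\lesssim B$ if $A\le n^{C\eta}B$ for large $n$, where $C$ depends only on $N$ and $q$.

**Lemma IV.1 (Decomposition).** Every $\mathcal Y\in\mathfrak B$ is the sum of a constant of size $n^{O(1)}$, a tensor with entries at most $1/n$ in absolute value, and $(\log n)^{O(1/\eta)}$ pieces. Each piece $\mathcal G$ has a level $s$, mode ranks $r_1,\dots,r_N$ and an integer $1\le k\le n^{O(1)}$ such that, with $w=L/s$,
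$$\|\mathcal G\|_{(q)}\lesssim w,\quad\|\mathcal G\|^2\lesssim w^2k^{-p-1},\quad\|\mathcal G\|_{(1)}^2\lesssim w^2k^{-p},\quad r_tr_{t'}\lesssim k^2\ \ (t\ne t').\tag{4}$$
If $N=3$, then also $r_t\lesssim k$ for all $t$.

**Remark IV.1.** For $N\ge4$ the regularizer contains no mode unfolding, yet (4) controls the mode ranks. The last bound comes from weak monotonicity of the von Neumann entropy. Weak monotonicity fails for ranks [12], which is why we split the tensor first.

### B. Theoretical Analysis of the Recovery Error

**Condition (U).** We have $a>a_*$, and one of the following holds:

- $N=3$;
- $N=4$ and $a>\lambda+2-1/q$;
- $N\ge5$ and $q\le2/(N+8)$.

For $f,g\in\mathbb R^m$, let $d(f,g)=\frac1m\sum_i\min\{1,|f_i-g_i|\}$. We apply $d$ to tensors through their values at $x_1,\dots,x_m$.

**Theorem IV.1 (Metric entropy).** Under (U), with probability tending to one, $\mathfrak B$ has a $d$-cover of radius $o(1)$ and cardinality $e^{o(m)}$.

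**Theorem IV.2 (Upper bound).** Under (U), model (1) is consistent, and so is model (2) with $\tau=1/(\Lambda^q\log n)$.

## V. Application to the Choice of Penalty

**Corollary V.1.** In the setting of Section IV, both models satisfy the following.

1. If $N=3$, then $a_c=a_*$ for all $q$ and $\lambda$.
2. If $N=4$, then $a_*\le a_c\le\max\{a_*,\lambda+2-1/q\}$. Thus $a_c=a_*$ if $q\le1/(1+\lambda)$, if $q=1$, or if $\lambda=1$ and $q\le2/3$.
3. If $N\in\{3,4\}$, then $a_c$ equals the floor $2\beta/N$ exactly when $q\le2/N$ and $6q\lambda/(2+q)\le2\beta/N$. For $\lambda=1$, this means that **$a_c=1$ if and only if $q\le2/5$**.
4. If $N\ge5$, the floor is attained for $q\le2/(N+8)$ and is missed for $q>2/N$.

*Proof.* Combine Theorems III.2 and IV.2. For item 2, use
$$q(\lambda+1)-\Big(\lambda+2-\frac1q\Big)=(1-q)\Big(\frac1q-1-\lambda\Big),\qquad 3-\frac1q-\frac{6q}{2+q}=\frac{(3q-2)(1-q)}{q(2+q)}.$$
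For item 3, note that item 2 covers all $q\le1/2$. For item 4, note that $q\le2/5$ gives $6q\lambda/(2+q)\le\lambda\le2\beta/N$. ∎

**Table I.** Sample complexity for $\lambda=1$ and $N\in\{3,4\}$, up to a factor $n^{o(1)}$.

| $q$ | $\le 2/5$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|
| Entries | $n$ | $n^{6/5}$ | $n^{3/2}$ | $n^2$ |

Nonconvexity thus saves a factor $n$ over the linear penalty. The common choices $q=1/2$ and $q=2/3$ obtain only part of this saving.

**Remark V.1.** For $\lambda<1$, the floor is a limitation of the regularizer. Block averaging at a level $s\asymp L\log n$ changes a member of $\mathfrak C$ by $o(1)$ and leaves a Tucker tensor with $O(s)$ parameters. Least squares over a clipped net of size $e^{O(s\log n)}$ is therefore consistent for every $a>\lambda$. Compared with this estimator, model (1) loses a factor $(n/L)^{1-2/N}n^{-o(1)}$ with every admissible penalty.

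## VI. Conclusions and Future Work

We have determined the sampling exponent of the FCTN-GNTCTV models for all power penalties at order three, and the powers that attain the universal floor at orders three and four. The upper bounds concern the mean squared error of global minimizers. They assert neither exact recovery nor that ADMM finds these minimizers.

Two gaps remain. At order four, the bounds differ for some $q\in(1/2,1)$. For $\lambda=1$ this happens only when $2/3<q<1$, and the gap in the exponent is below $0.05$. At orders $N\ge5$, the critical power is located only between $2/(N+8)$ and $2/N$.

## Supplementary Material

### A. Known Results Used

Besides symmetrization, contraction and the sub-Gaussian maximal inequality [17], we use four facts.

**(P1)** [14] The function $\sum_j\sigma_j(\cdot)^q$ is subadditive for $0<q\le1$. Hence so is $F_q$. Also, $\sigma_j(AMB)\le\|A\|_{\rm op}\sigma_j(M)\|B\|_{\rm op}$.

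**(P2)** [15] For a nonzero tensor, let $H(S)$ be the Shannon entropy of the normalized squared singular values of its $S$-unfolding. For disjoint $A,B,C$, strong subadditivity and weak monotonicity state that
$$\max\{H(B)+H(A\cup B\cup C),\ H(A)+H(C)\}\le H(A\cup B)+H(B\cup C).$$

**(P3)** Let $u_i,v_i$ be at most $m$ pairs of vectors of dimension $n^{O(1)}$. Suppose that $\frac1m\sum\|v_i\|^2u_iu_i^T$ and $\frac1m\sum\|u_i\|^2v_iv_i^T$ have operator norm at most $D$. For independent signs or standard Gaussians $\gamma_i$, [16, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum\gamma_iu_iv_i^T\Big\|_{\rm op}=O(\sqrt{mD\log n}).$$
By Sudakov's inequality [17], the vectors $(u_i^TMv_i)_i$ with $\|M\|_*\le\nu$ then have a Euclidean cover of radius $\delta\sqrt m$ and log-cardinality $O(\nu^2D\delta^{-2}\log n)$.

**(P4)** (Little Grothendieck theorem, dual form [18, Section 5].) Suppose that $\frac1m\sum_i|\langle f,u_i\rangle|\le\sqrt B\|f\|$ for all $f$ in a real Hilbert space. Then there are $\omega_i\ge0$ of mean one such that $\frac1m\sum_i\langle f,u_i\rangle^2/\omega_i\le\frac\pi2B\|f\|^2$ for all $f$. After deleting the at most $\delta m$ indices with $\omega_i>1/\delta$, we get $\|\frac1m\sum u_iu_i^T\|_{\rm op}\le2B/\delta$.

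### B. Proof of Theorem III.1

We have $\nabla_t^T\nabla_t\mathcal X^*=\theta^2\mathcal X^*$, where $\theta=2\sin(\pi\ell/n)$ lies between $2L/(7n)$ and $L/n$. In particular, $\mathcal X^*\in\mathfrak C$. Clipping does not increase differences, so an accurate $\mathcal Y$ satisfies
$$\tfrac12\theta^2\|\mathcal X^*\|_F^2\le\theta^2\langle\overline{\mathcal Y},\mathcal X^*\rangle=\langle\nabla_t\overline{\mathcal Y},\nabla_t\mathcal X^*\rangle\le\theta\|\nabla_t\mathcal Y\|_F\|\mathcal X^*\|_F.$$
An admissible $\Phi$ is subadditive and monotone, so $\sum_j\Phi(\sigma_j(M))\ge\Phi(\|M\|_F)$. Thus accuracy implies
$$\|\nabla_t\mathcal Y\|_F\ge c_N\Lambda\ \text{ for all }t,\qquad F_\Phi(\mathcal Y)\ge\Phi(c_N\Lambda).\tag{5}$$

Let $\Omega_t$ be the set of mode-$t$ indices that occur in $\Omega$. Let $\mathcal Z$ equal $\mathcal X^*$ on $\Omega_1\times\dots\times\Omega_N$ and zero elsewhere. It is feasible and has rank at most one, and $\|\nabla_t\mathcal Z\|_F\le2|\Omega|^{N/2}<c_N\Lambda$. By (5) it is inaccurate. Moreover, $F_\Phi(\mathcal Z)\le\Phi(c_N\Lambda)$, with strict inequality if $\Phi$ is strictly increasing. ∎

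### C. Proof of Theorem III.2

We show that, with probability tending to one, every $z:\Omega\to[-1,1]$ has an extension $\mathcal Z$ with
$$\|\mathcal Z\|_\infty\le1,\qquad F_q(\mathcal Z)=o(\Lambda^q),\tag{6}$$
uniformly in $z$. This suffices. A minimizer $\mathcal Y$ of either model can be replaced by the extension of $\mathcal Y|_\Omega$ without affecting feasibility or the loss. Hence $F_q(\mathcal Y)=o(\Lambda^q)$, and $\mathcal Y$ is inaccurate by (5).

*1) Spikes, for $a<q\beta$:* Extend by zero. Each entry costs at most $2$, so (P1) gives $F_q(\mathcal Z)\le2m=o(\Lambda^q)$.

*2) Boxes, for $a<2\beta/N$:* Here $m\le n$. With probability tending to one, each index of each mode occurs in at most $D=\lceil\log n\rceil$ samples.

For $t\ge2$, join two distinct indices of $\Omega_t$ if they occur in two samples with the same first coordinate. This graph has degree at most $D^2$, so it has a proper coloring with $D^2+1$ colors. A point of $\Omega$ is now determined by its first coordinate and the colors of its other coordinates.

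For each $x\in\Omega$, give the value $z(x)$ to all points of $\Omega_1\times\dots\times\Omega_N$ with the same first coordinate and colors as $x$. Put zero elsewhere. Each color vector contributes a tensor of rank at most one and Frobenius norm at most $m^{N/2}$. Therefore
$$F_q(\mathcal Z)\le(D^2+1)^{N-1}(2m^{N/2})^q=o(\Lambda^q).$$

*3) Bumps, for $a<6q\lambda/(2+q)$:* If $q\le2/5$, then $a<\lambda\le2\beta/N$ and part 2 applies. So assume $q>2/5$, and note that $m\le n^2$.

Measure distance by the cyclic $\ell_\infty$ distance in the first three coordinates. Let $\rho(x)$ be the distance from $x\in\Omega$ to the nearest other point of $\Omega$. If $\rho(x)<4$, let $\psi_x$ be the unit spike at $x$.

Otherwise, let $b(x)$ be the largest power of two not exceeding $\frac14\min\{\rho(x),nm^{-1/3}\}$. Let $J_1,J_2,J_3$ be the dyadic intervals of length $b(x)$ that contain the first three coordinates of $x$, and put
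$$\psi_x(j_1,\dots,j_N)=\prod_{t=1}^3\Big(1-\frac{\operatorname{dist}(j_t,J_t)}{b(x)}\Big)_+.$$
This bump equals one at $x$ and vanishes at distance $\rho(x)/2$ or more. The supports of all $\psi_x$ are therefore disjoint. Hence $\mathcal Z=\sum_xz(x)\psi_x$ extends $z$ and is bounded by one.

Let $\mathcal Z_b$ collect the $m_b$ bumps of width $b$, and put $s=n/b\ge m^{1/3}$. Then
$$\mathbb Em_b\le m^2(16/s)^3.$$
Indeed, for the largest possible width the right side exceeds $m$. For any other width, $b(x)=b$ forces another sample within distance $8b$.

In each of the first three modes, the factors of $\nabla_t\mathcal Z_b$ come from a list of $s$ vectors. In the other modes they are constant. Every unfolding of $\nabla_t\mathcal Z_b$ thus has rank at most $s$. Its entries are at most $2/b$ in absolute value, and at most $2m_b(3b)^3n^{N-3}$ of them are nonzero. By Hölder's and Jensen's inequalities,
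$$\mathbb E\sup_zF_q(\mathcal Z_b)\le Cs^{1-q/2}\big(bn^{N-3}\,\mathbb Em_b\big)^{q/2}\le C'n^{q(N/2-1)}m^qs^{1-5q/2}.$$
Since $q>2/5$, the sum over dyadic $s\ge m^{1/3}$ is
$$O\big(n^{q(N/2-1)}m^{(2+q)/6}\big)=o(\Lambda^q).$$

The expected number of spikes is $O(m^2/n^3)$. This is also $o(\Lambda^q)$, because $m^2/n^3\le m^{1/2}=o(L^{3q/2})$ and $L^{3/2}\le\Lambda$. Now (P1) and Markov's inequality give (6). ∎

### D. Proof of Lemma IV.1

*1) Separating the scales:* Let $E_s$ be the orthogonal projection onto $V_s$. The Poincaré inequality on each block gives $\|(I-E_s)v\|\le(n/s)\|\nabla v\|$. Hence $E_s-E_{s/2}=B_s\nabla$ for an operator $B_s$ with range in $V_s$ and norm at most $2n/s$. By telescoping,
$$\mathcal Y=E_1^{\otimes N}\mathcal Y+\sum_{s=2,4,\dots,n}\ \sum_{t=1}^N\big(E_{s/2}^{\otimes(t-1)}\otimes B_s\otimes E_s^{\otimes(N-t)}\big)\nabla_t\mathcal Y.$$
On $\mathfrak B$ we have $\|\nabla_t\mathcal Y\|_{(q)}\lesssim L/n$. By (P1), each term of level $s$ has $\|\cdot\|_{(q)}\le W$, for some $W\lesssim L/s$ independent of $\mathcal Y$. These terms have entries of size $n^{O(1)}$. Since $\min|\mathcal Y|\le1$, so does the constant term.

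*2) Flattening the mode spectra:* Split each term of level $s\ge2$ recursively. Stop at $\mathcal G$ if $\|\mathcal G\|\le n^{-N}$. Otherwise, look for a mode $t$ whose leading $j_t=\lfloor r_tn^{-\eta/2}\rfloor$ singular vectors carry more than a fraction $\eta/2$ of $\|\mathcal G\|^2$. If there is none, stop and call $\mathcal G$ a piece. If there is one, let $P$ project onto these vectors, and split $\mathcal G$ into $\mathcal G\times_tP$ and $\mathcal G\times_t(I-P)$.

No singular value of any unfolding increases. The first branch divides $\prod_tr_t$ by at least $n^{\eta/2}$, so it occurs at most $2N/\eta$ times on a path. The second multiplies $\|\mathcal G\|^2$ by at most $1-\eta/2$, so it occurs $O(\eta^{-1}\log n)$ times. There are thus $(\log n)^{O(1/\eta)}$ leaves. Those of norm at most $n^{-N}$ have entries at most $n^{-N/2}$, and their sum has entries at most $1/n$.

In a piece, the normalized squared mode-$t$ singular values after the $j_t$-th are each at most $1/(j_t+1)$. Their sum is at least $1-\eta/2$. Hence
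$$H(\{t\})\ge(1-\eta/2)\log(j_t+1)\ge\log r_t-\eta\log n.\tag{7}$$

*3) Comparing the unfoldings:* Define $k$ by $\|\mathcal G\|^2=W^2k^{-p-1}$. Then $1\le k\le n^{O(1)}$, because $n^{-N}\le\|\mathcal G\|\le W$. For a balanced $S$, Jensen's inequality gives
$$(1-q/2)H(S)\le\log\sum_j\big(\sigma_j(\mathcal G_S)/\|\mathcal G\|\big)^q\le q\log\frac W{\|\mathcal G\|}=(1-q/2)\log k.\tag{8}$$
Apply (P2) with $A=\{t\}$, $C=\{t'\}$ and a set $B$ of $h-1$ other modes. Together with (7) and (8), this gives $r_tr_{t'}\le n^{2\eta}k^2$. For $N=3$, (7) and (8) directly give $r_t\le n^\eta k$.

Finally, Hölder's inequality gives
$$\|\mathcal G\|_{(1)}\le W^{q/(2-q)}\|\mathcal G\|^{2(1-q)/(2-q)}=Wk^{-p/2}.$$
Rounding $k$ down preserves (4). ∎

### E. Proof of Theorem IV.1

We have $(2+q)/(3q)=1+p/3$ and $a>\lambda$. By (U), we can therefore fix $\varepsilon\in(0,a)$ such that $\mu=n^{a-\varepsilon}$ satisfies
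$$L^2\le n^{-\varepsilon}\mu^{\min\{2,\,1+p/3\}},\qquad\Lambda^2\le n^{-\varepsilon}\mu^{\min\{N,\,2+p\}},\tag{9}$$
and, if $N=4$,
$$L^2\rho^{2-p}\le n^{-\varepsilon}\mu^2\quad\text{for all }1\le\rho\le n.\tag{10}$$
Take $\eta$ sufficiently small in terms of $\varepsilon,N,q$, and put $\delta=n^{-\eta}$.

Call a family of tensors *small* if it has a $d$-cover of radius $O(\delta)$ and log-cardinality $\lesssim\mu$. Sums of two small families are small. So is a union of $M$ small families with uniform constants, provided $\log M\lesssim\mu$. When building a cover, we may ignore $O(\delta m)$ samples.

**Lemma S.1 (Regularity of the sample).** With probability tending to one, the following hold at every level $s$.

(a) For every $S\subset[N]$, each of the $s^{|S|}$ dyadic cells in the modes $S$ contains $\lesssim1+m/s^{|S|}$ samples.

(b) If $s\le\mu$, then every $f\in V_s\otimes V_s$ of rank at most $r$, placed on any two modes, satisfies $\frac1m\sum_i|f(x_i)|\lesssim(1+sr/\mu)^{1/2}\|f\|$.

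*Proof.* Chernoff's inequality and a union bound show that the largest cell count is $O(\log n+m/s^{|S|})$, both in expectation and with probability $1-O(1/n)$. This gives (a).

For (b), let $u_i,v_i\in V_s$ represent evaluation at the two coordinates of $x_i$. In (P3) we may take $D$ to be $s^2/m$ times the largest one-mode cell count. Symmetrization and contraction then give
$$\mathbb E\sup_{\|f\|_*\le1}\Big(\frac1m\sum_i|f(x_i)|-\mathbb E|f|\Big)\le\frac2m\mathbb E\Big\|\sum_i\gamma_iu_iv_i^T\Big\|_{\rm op}=O\big(\sqrt{s/m}\,\log n\big).$$
By Markov's inequality, with probability tending to one this supremum is at most $n^\eta\sqrt{s/m}$ for all levels $s\le\mu$ and all pairs of modes. Now use $\mathbb E|f|\le\|f\|$ and $\|f\|_*\le\sqrt r\|f\|$. ∎

We work on this event from now on.

**Lemma S.2 (Four tests).** A family of level-$s$ tensors $\mathcal G$ of norm $n^{O(1)}$ is small in each of the following cases.

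- **(T1)** It has a fixed Tucker or tensor-train format with $\lesssim\mu$ parameters. The Tucker core may be given by a low-rank factorization of one unfolding.
- **(T2)** Its members satisfy $\|\mathcal G\|^2r_2\cdots r_N(1+s/\mu)^N\lesssim n^{-\varepsilon}$.
- **(T3)** We have $N\le4$, $\|\mathcal G\|_{(1)}\le\nu$ and $\nu^2(s^2+s^N/\mu)\lesssim\mu$.
- **(T4)** We have $N=4$, $r_3,r_4\le r\le s\le\mu$ and $\|\mathcal G_{\{1,4\}}\|_*\le\nu$. In addition, either (i) $sr>\mu$ and $(\nu sr/\mu)^2\lesssim n^{-\varepsilon}$, or (ii) $sr\le\mu$ and $\nu^2sr\lesssim\mu$.

*Proof.* (T1) Orthogonalize the factors, so that all parameters have size $n^{O(1)}$. Rounding them to a grid of mesh $n^{-A}$, for a large constant $A$, changes each entry by at most $\delta$. Each parameter contributes $O(\log n)$ to the log-cardinality.

(T2) Let $K_1(j)$ be the mean square of the $j$-th mode-one slice. For $t\ge2$, let $K_t(j)$ be the sum of the squares at $j$ of an orthonormal basis of the mode-$t$ column space. By Cauchy–Schwarz,
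$$\mathcal G(j_1,\dots,j_N)^2\le\prod_tK_t(j_t).$$
The functions $K_t$ have means $\|\mathcal G\|^2,r_2,\dots,r_N$. By Lemma S.1(a), their sample means exceed these by a factor $\lesssim1+s/\mu$. By Markov's inequality, $\mathcal G(x_i)^2\lesssim n^{-\varepsilon}$ outside $N\delta m$ samples. For small $\eta$, this gives $d(\mathcal G,0)=O(\delta)$.

(T3) Fix a balanced $S$, and let $u_i,v_i$ represent evaluation on its two sides. The two matrices in (P3) are diagonal, with entries equal to $s^N/m$ times the cell counts. Each side has at most two modes, so $D\lesssim s^2+s^N/\mu$. Apply (P3).

(T4) Fix $r$-dimensional spaces $U_3,U_4\subset V_s$, and consider the members that lie in $V_s\otimes V_s\otimes U_3\otimes U_4$. Let $u_i\in V_s\otimes U_4$ and $v_i\in V_s\otimes U_3$ represent evaluation on the modes $\{1,4\}$ and $\{2,3\}$. Then $\mathcal G(x_i)=u_i^T\mathcal G_{\{1,4\}}v_i$.

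All elements of these two spaces have rank at most $r$. By Lemma S.1(b) and (P4), there is an index set $I$, omitting $O(\delta m)$ samples, such that
$$\Big\|\frac1m\sum_{i\in I}u_iu_i^T\Big\|_{\rm op},\ \Big\|\frac1m\sum_{i\in I}v_iv_i^T\Big\|_{\rm op}\lesssim1+\frac{sr}\mu.$$
The Markov argument of (T2) lets us also require $\|u_i\|^2,\|v_i\|^2\lesssim sr$ on $I$. For the given sample, $I$ depends only on $U_3$ and $U_4$.

In case (i), apply Cauchy–Schwarz to each term of the SVD of $\mathcal G_{\{1,4\}}$. This gives $\frac1m\sum_{i\in I}|\mathcal G(x_i)|\lesssim\nu sr/\mu$. Hence $d(\mathcal G,0)=O(\delta)$, whatever $U_3$ and $U_4$ are.

In case (ii), (P3) with $D\lesssim sr$ shows that the family with fixed $U_3,U_4$ is small. For any constant $A$, the rank-$r$ orthogonal projections of $V_s$ have an $n^{-A}$-net of log-cardinality $O(sr\log n)\lesssim\mu$. Applying the nearest net projections in modes 3 and 4 does not increase the nuclear norm. For large $A$, it changes each entry by at most $\delta$. A union over pairs of net projections finishes the proof. ∎

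We now show that the pieces of Lemma IV.1 form a small family. There are $n^{O(1)}$ values of $(s,k,r_1,\dots,r_N)$, so we fix one. Relabel the modes so that $r_1\ge\dots\ge r_N$. By (4), $r_t\lesssim k$ for $t\ge2$, and we may take $\nu^2\lesssim L^2s^{-2}k^{-p}$.

*1) The case $s>\mu$:* If $k\le\mu$ or $p\ge N-2$, the quantity in (T2) is
$$\lesssim L^2s^{N-2}k^{N-2-p}\mu^{-N}\le\Lambda^2\mu^{-\min\{N,2+p\}}\le n^{-\varepsilon}.$$
Otherwise $k>\mu$, and $N\le4$ by (U). Then (T3) applies, because
$$\nu^2(s^2+s^N/\mu)\lesssim\Lambda^2\mu^{-1-p}\le\mu.$$

*2) The case $s\le\mu$, $N=3$:* If $k^3\ge\mu$, then $\nu^2s^2\lesssim L^2\mu^{-p/3}\le\mu$, and (T3) applies. If $k^3<\mu$ and $sk\le\mu$, the Tucker format has $\lesssim sk+k^3\lesssim\mu$ parameters, and (T1) applies. If $k^3<\mu<sk$, the quantity in (T2) is
$$\lesssim L^2s^{-2}k^{1-p}\le L^2\mu^{-2}k^{3-p}\le L^2\max\{\mu^{-2},\mu^{-1-p/3}\}\le n^{-\varepsilon}.$$

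*3) The case $s\le\mu$, $N=4$:* Put $r=r_3$. If $sr>\mu$, then (10) gives
$$(\nu sr/\mu)^2\lesssim L^2r^{2-p}\mu^{-2}\le n^{-\varepsilon},$$
and (T4)(i) applies.

If $sr\le\mu<sr_1$, put $\rho=\sqrt{rr_1}\lesssim k$. Then (10) gives
$$\nu^2sr\lesssim L^2k^{-p}rr_1/\mu\lesssim L^2\rho^{2-p}/\mu\le\mu,$$
and (T4)(ii) applies.

Finally, let $sr_1\le\mu$. Any nuclear-norm bound $\nu'\lesssim w\mu^{-p/6}$ meets (T4)(ii), since $\nu'^2sr\lesssim L^2\mu^{-p/3}\le\mu$. This settles the case $k^3\ge\mu$.

If $k^3<\mu$, truncate the SVD of $\mathcal G_{\{1,4\}}$ at rank $\kappa=\lceil\mu^{1/3}\rceil$. Both parts stay in the tensor product of the mode column spaces of $\mathcal G$. The head has at most $4sr_1+\kappa(r_1r_4+r_2r_3)\lesssim\mu$ parameters, so (T1) applies to it. The tail has nuclear norm at most
$$\sigma_\kappa^{1-q}\sum_j\sigma_j^q\lesssim w\kappa^{-p/2}\le w\mu^{-p/6},$$
so (T4)(ii) applies to it.

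*4) The case $s\le\mu$, $N\ge5$:* Here $p\ge N+6$. Put $K=(\mu/s)^{1/4}\ge1$. If $k\ge K$, the quantity in (T2) is
$$\lesssim w^2K^{N-2-p}\le w^2K^{-8}=L^2/\mu^2\le n^{-\varepsilon}.\tag{11}$$

Now let $k<K$, and write $W=\|\mathcal G\|_{(q)}\lesssim w$. Take a nonempty $T$ with $|T|\le h$, and let $\sigma_j>0$ be the $j$-th singular value of $\mathcal G_T$. A contraction acting on the modes $T$ turns $\mathcal G$ into a tensor $\mathcal G'$ whose $T$-unfolding has exactly $j$ nonzero singular values, all equal to $\sigma_j$. The balanced unfoldings of $\mathcal G'$ whose rows contain $T$ still have Schatten-$q$ quasi-norm at most $W$.

Choose disjoint $A,C$ outside $T$, each of size $h-|T|$. Applying (P2) and the computation (8) to $\mathcal G'$ gives
$$\log j=H(T)\le H(A\cup T)+H(T\cup C)\le\frac2{p+1}\log\frac{W^2}{j\sigma_j^2}.$$
Thus $\sigma_j^2\le W^2j^{-1-(p+1)/2}$, and $\sum_{j>\lceil K^2\rceil}\sigma_j^2\lesssim w^2K^{-p-1}$.

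Every tensor-train cut has a side with at most $h$ modes. The squared error of the TT-SVD is at most the sum of the squared tails over these cuts [19, Theorem 2.2]. Apply it to the Tucker core of $\mathcal G$ with ranks $\lceil K^2\rceil$. The approximant has $O(sK^4)=O(\mu)$ parameters, so (T1) applies. The residual has squared norm $\lesssim w^2K^{-p-1}$, and its ranks in modes $2,\dots,N$ are $\lesssim K$. By (11), it passes (T2).

The pieces therefore form a small family. So do the constants and the remainders of Lemma IV.1. Adding $(\log n)^{O(1/\eta)}$ covers gives a cover of $\mathfrak B$. Its radius is $\delta(\log n)^{O(1/\eta)}=o(1)$. Its log-cardinality is $\lesssim\mu$, which is $o(m)$ for small $\eta$. ∎

### F. Proof of Theorem IV.2

For real $u,v$ we have $|\bar u-\bar v|\le2\min\{1,|u-v|\}$. On the event of Theorem IV.1, the clipped members of $\mathfrak B$ thus have a cover of radius $o(1)$ in the sample root-mean-square norm, with $e^{o(m)}$ bounded centers.

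By the maximal inequality, the conditional Rademacher average of the functions $(\overline{\mathcal Y}-\mathcal X)^2$ is $o(1)$ on this event. It is always at most $4$. Symmetrization therefore gives
$$\sup_{\mathcal Y\in\mathfrak B}\Big|\|\overline{\mathcal Y}-\mathcal X\|^2-\frac1m\sum_i(\overline{\mathcal Y}-\mathcal X)(x_i)^2\Big|\to0\tag{12}$$
in probability, uniformly in $\mathcal X\in\mathfrak C$. The same cover, the maximal inequality for the $e_i$ and Cauchy–Schwarz give, in the same sense,
$$\sup_{\mathcal Y\in\mathfrak B}\Big|\frac1m\sum_ie_i(\overline{\mathcal Y}-\mathcal X)(x_i)\Big|\to0.\tag{13}$$

A minimizer of (1) agrees with $\mathcal X$ on $\Omega$ and satisfies $F_q(\mathcal Y)\le F_q(\mathcal X)=O(\Lambda^q)$. It lies in $\mathfrak B$ for large $n$, so (12) gives consistency.

For a minimizer of (2), comparison with $\mathcal X$ gives
$$\frac1{2m}\sum_i(\mathcal Y-\mathcal X)(x_i)^2+\tau F_q(\mathcal Y)\le\frac1m\sum_ie_i(\mathcal Y-\mathcal X)(x_i)+O(1/\log n).$$
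The right side is bounded in probability, since $|\mathcal Y-\mathcal X|\le2$. Hence, with probability tending to one, every minimizer lies in $\mathfrak B$. By (13) the right side then tends to zero, and (12) gives consistency. ∎
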